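\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\z}{\bs z}
\newcommand{\m}{\bs m}
\newcommand{\q}{\bs q}
\newcommand{\e}{\bs e}
\newcommand{\vv}{\bs v}
\newcommand{\cC}{\mathcal C}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Exact Diffusion over time-varying graphs:\\ finite-time consensus and network-independent parameters}
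\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EXTRA and Exact Diffusion correct the bias of decentralized gradient descent while sending one vector per round, half as many as gradient tracking. Nguyen, Jiang, Ying and Uribe left open whether these methods can use graph sequences with finite-time consensus. We show that Exact Diffusion can diverge on such sequences for every stepsize. Damping its dual update repairs it on every sequence of doubly stochastic matrices, possibly directed and disconnected, that halves the consensus error in any $\tau$ consecutive rounds. For smooth nonconvex problems with stochastic gradients and known $\tau$, the damped forms of both methods have a network term $O(\tau/T)$ after $T$ iterations. With local momentum, $n$ agents reach linear speedup after $O(n^{5/3}\tau^2)$ iterations, compared with $O(n^3\tau^6)$ in the above authors' analysis of gradient tracking. For smooth, strongly convex local functions with condition number $\kappa$ and exact gradients, damped Exact Diffusion converges linearly on all these sequences with parameters that do not involve the network. Its stepsize can be tuned to a given $\tau$, without losing convergence on the other sequences, so that $O(\kappa\tau\log(1/\epsilon))$ rounds suffice. We prove that this rate is optimal among linear time-invariant methods that send one vector per round and converge on all such sequences. In particular, no method in that class is accelerated.
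\end{abstract}

\section{Introduction}

Consider $n$ agents that cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i}[F_i(x;\xi_i)],
\end{equation}
where the $L$-smooth function $f_i$ is available only to agent $i$. In round $k$, the agents average with their neighbors according to a doubly stochastic matrix $W^{(k)}$. A sequence of such matrices has \emph{finite-time consensus} if its product is the exact averaging matrix. This can be achieved in $O(\log n)$ rounds with one peer per agent and round \cite{gossip,ying,takezawa}, which makes such sequences attractive when communication is expensive.

Nguyen et al.~\cite{nguyen} analyzed gradient tracking on these sequences, under the name GT-FT. Gradient tracking needs no uniform bound on the heterogeneity of the $f_i$, but it sends two vectors per round. Moreover, the guarantee in \cite{nguyen} requires a stepsize $O(1/(\tau^2L))$, where $\tau$ is the length of the sequence. On a static undirected graph, both costs can be avoided. EXTRA~\cite{extra} and Exact Diffusion~\cite{ed} send one vector, and on convex problems the latter works with a stepsize that does not depend on the graph~\cite{nids}. The conclusion of \cite{nguyen} asks how to use finite-time consensus in these two methods, and what the optimal rates are for time-varying graphs that may be disconnected. We answer the first question. We answer the second for a class of methods that contains EXTRA and Exact Diffusion, under the requirement that the method converge on every network.

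\paragraph{Contributions}
We call a sequence \emph{$\tau$-mixing} if any $\tau$ consecutive rounds halve the consensus error. This covers finite-time consensus and needs neither symmetry nor connectivity of the individual graphs.
\begin{enumerate}
\item Exact Diffusion can diverge for every stepsize on one-peer hyper-cubes and one-peer exponential graphs with $n=2^\tau\ge8$ agents (Proposition~\ref{prop:div}). The remedy is to multiply its dual update by a damping factor $\beta$.
\item For nonconvex problems with stochastic gradients, the choice $\beta=1/(8\tau)$ lets both methods use a stepsize of order $1/(\tau L)$ on every $\tau$-mixing sequence (Theorem~\ref{thm:nc}). This improves each $\tau$-dependent term in the rate of \cite{nguyen} and halves the communication per round; see Table~\ref{tab}. Heterogeneity enters only through the gradients at the initial point.
\item For $\mu$-strongly convex $f_i$ and exact gradients, damped Exact Diffusion with any stepsize $\alpha\le1/L$ and $\beta=\alpha\mu/2$ converges linearly on every $\tau$-mixing sequence, for all $\tau$ at once (Theorem~\ref{thm:sc}). With $\kappa=L/\mu$, it needs $O(\kappa\tau\log(1/\epsilon))$ rounds when $\alpha=1/(\tau L)$. A wrong guess of $\tau$ costs time but cannot cause divergence.
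\item Every linear time-invariant method that sends one vector per round and converges on all mixing sequences has a worst-case linear rate no better than $\exp(-3/(4\kappa\tau))$ on $\tau$-mixing sequences (Theorem~\ref{thm:lb}). This holds for any finite memory, and even if the method is tuned to $\tau$. So the optimal order for this class is $\kappa\tau$.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:graphs} introduces the graph sequences, and Section~\ref{sec:alg} the algorithms. The convergence results and the lower bound are stated in Section~\ref{sec:analysis}. Proofs are in the appendices.

\section{Related work}\label{sec:related}

Gradient tracking over jointly connected graphs goes back to \cite{diging}. Recent work treats its stochastic version under contraction over windows, for convex \cite{alg26} and nonconvex \cite{dsgt} problems. These methods send two vectors per round. With inner communication loops and gradient accumulation, gradient tracking attains the nonconvex lower bound of Huang and Yuan up to logarithmic factors \cite{huang}. For strongly convex problems, Kovalev et al.~\cite{kovalev} show that the optimal communication complexity over time-varying connected graphs is proportional to $\sqrt\kappa$. Their method uses a bound on the condition number of the network.

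The damped recursion studied here is not new. Without momentum, it is the SVL template of Sundararajan, Van Scoy and Lessard \cite{svl} in different variables. They tune it for deterministic strongly convex problems in terms of a spectral gap that every graph must have. Rates over jointly connected graphs can be certified numerically by semidefinite programming \cite{joint}. Damped dual updates also occur in continuous time \cite{kia}, and in methods with local steps on a static graph \cite{proxskip,led}. PANDA and its gradient version \cite{panda} send one vector and converge linearly over time-varying undirected graphs, under a stepsize restriction that depends on the network. Our contribution lies in the parameter choices, the explicit rates for all $\tau$-mixing sequences, and the lower bound.

The closest ideas to Theorem~\ref{thm:sc} come from dual methods. Fenchel dual gradient methods \cite{wu} and distributed Dykstra splitting \cite{pang} improve a dual objective whichever links are active, using local minimization steps. Our proof also uses a dual objective. Its local step is the estimate behind stochastic dual coordinate ascent \cite{sdca}, whose dual-free form was used on static graphs in \cite{dvr}.

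Our nonconvex proof is a small-gain argument in the spirit of \cite{diging}, with the usual auxiliary sequence for momentum \cite{yu}. Momentum was shown to give the factor $n^{5/3}$ in the transient time of a tracking method on static undirected graphs in \cite{dsmt}. Complex-analytic lower bounds for time-invariant optimization methods, in other settings, appear in \cite{ugrinovskii,zhang}.

\begin{table}[t]
\centering
\caption{Nonconvex guarantees for methods with one gradient and one communication round per iteration. The common term $\sigma^2/(n\epsilon^2)$ is omitted. Smoothness and initial conditions are treated as constants. The transient time is the number of iterations after which the omitted term dominates, for constant $\sigma$.}\label{tab}
\begin{tabular}{lccc}\toprule
Method & Vectors per round & Further iterations & Transient time\\\midrule
GT-FT \cite{nguyen} & 2 & $\tau^{3/2}\sigma\epsilon^{-3/2}+\tau^2\epsilon^{-1}$ & $n^3\tau^6$\\
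Algorithm~\ref{alg}, no momentum & 1 & $\tau^{1/2}\sigma\epsilon^{-3/2}+\tau\epsilon^{-1}$ & $n^3\tau^2$\\
Algorithm~\ref{alg}, with momentum & 1 & $\tau^{3/4}\sigma^{1/2}\epsilon^{-5/4}+\tau\epsilon^{-1}$ & $n^{5/3}\tau^2$\\\bottomrule
\end{tabular}
\end{table}

\section{Finite-time consensus and mixing sequences}\label{sec:graphs}

\paragraph{Notation}
Let $J=\frac1n\one\one\tran$. Bold letters denote stacked vectors such as $\x=(x_1,\dots,x_n)\in\R^{nd}$, on which $n\times n$ matrices act blockwise. We write $\bar x=\frac1n\sum_ix_i$ and $\hat\x=(I-J)\x$. The stacked gradient $\nabla\bs f(\x)$ has blocks $\nabla f_i(x_i)$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Definition}

\begin{definition}
Let $W^{(0)},W^{(1)},\dots$ be doubly stochastic. The rounds $k,\dots,k+t-1$ form a \emph{mixing window} of length $t$ if $\nm{W^{(k+t-1)}\cdots W^{(k)}-J}\le\frac12$. The sequence is \emph{$\tau$-mixing} if any $\tau$ consecutive rounds form a mixing window.
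\end{definition}

A doubly stochastic matrix satisfies $\nm W\le1$ and $WJ=JW=J$. Hence a $\tau$-mixing sequence satisfies
\begin{equation}\label{eq:decay}
\nm{W^{(k+t-1)}\cdots W^{(k)}-J}\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for all }k,t\ge0.
\end{equation}

\subsection{Examples}\label{sec:examples}

Suppose that $W^{(t-1)}\cdots W^{(0)}=J$ and that these $t$ matrices are repeated cyclically. Any $2t-1$ consecutive rounds contain a full pass, so the sequence is $(2t-1)$-mixing. If the matrices commute, it is $t$-mixing. The Base-2 graphs of \cite{takezawa} therefore give one-peer sequences with $\tau=O(\log n)$ for every $n$. Also, any sequence with $\nm{W^{(k)}-J}\le\lambda<1$ is $\lceil1/(1-\lambda)\rceil$-mixing.

Three commuting families are studied in \cite{nguyen}. In a \emph{hyper-cuboid}, $n=p_0\cdots p_{\tau-1}$ with all $p_l\ge2$, the agents are labeled by mixed-radix digits, and the $l$-th matrix averages over the $l$-th digit. The \emph{one-peer hyper-cube} is the case $p_l=2$. The \emph{one-peer exponential graphs} on $n=2^\tau$ agents have the matrices $\frac12(I+\Pi^{2^l})$, $0\le l<\tau$, where $\Pi$ is the cyclic shift.

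Each family has finite-time consensus in any order. In a suitable order, there is a nonzero $\chi\perp\one$ with
\begin{equation}\label{eq:chi}
W^{(l)}\chi=\chi\quad(0\le l\le\tau-2),\qquad W^{(\tau-1)}\chi=0.
\end{equation}
For hyper-cuboids, take a zero-mean function of the digit that is averaged last. For exponential graphs, take $\chi_i=(-1)^i$ and use $\frac12(I+\Pi)$ last.

\section{Algorithm description}\label{sec:alg}

\subsection{Exact Diffusion and EXTRA with time-varying topologies}

Let $\alpha>0$, $\beta\in(0,1]$ and $\y^{(0)}=0$. Consider the recursion
\begin{equation}\label{eq:ed}
\begin{gathered}
\z^{(k)}=\x^{(k)}-\alpha\big(\nabla\bs f(\x^{(k)})+\y^{(k)}\big),\qquad
\x^{(k+1)}=W^{(k)}\z^{(k)},\\
\y^{(k+1)}=\y^{(k)}+\tfrac\beta\alpha\big(\z^{(k)}-\x^{(k+1)}\big).
\end{gathered}
\end{equation}
For $\beta=1$, eliminating $\y$ gives Exact Diffusion:
\[
\x^{(k+1)}=W^{(k)}\big(2\x^{(k)}-\x^{(k-1)}-\alpha\nabla\bs f(\x^{(k)})+\alpha\nabla\bs f(\x^{(k-1)})\big).
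\]
Likewise, the recursion
\begin{equation}\label{eq:extra}
\x^{(k+1)}=W^{(k)}\x^{(k)}-\alpha\big(\nabla\bs f(\x^{(k)})+\y^{(k)}\big),\qquad
\y^{(k+1)}=\y^{(k)}+\tfrac\beta\alpha(I-W^{(k)})\x^{(k)}
\end{equation}
is EXTRA when $\beta=\frac12$ and the matrix is static. These values of $\beta$ are too large for finite-time consensus sequences.

\begin{proposition}\label{prop:div}
Let $\{W^{(k)}\}$ have period $\tau\ge3$ and satisfy \eqref{eq:chi}. Let $d=2$ and $f_i(x)=\frac12(x[1]-\chi_i)^2+3(x[2]-1)^2$, and run \eqref{eq:ed} from $\x^{(0)}=0$. If $\beta=1$, the iterates are unbounded for every $\alpha>0$. If $\beta>2/\tau$, they are unbounded for all sufficiently small $\alpha$.
\end{proposition}

The proof in Appendix~\ref{app:div} also shows that EXTRA is linearly unstable on this example for $\tau\ge7$ and small $\alpha$. In both cases, an error in $\y$ pushes the agents apart for $\tau$ rounds before it is measured, and the correction then overshoots.

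\subsection{Damped Exact Diffusion}

Algorithm~\ref{alg} is \eqref{eq:ed} with stochastic gradients and optional local momentum. The choice $\theta=1$ turns the momentum off. \emph{Damped EXTRA} is obtained in the same way, by replacing $\nabla\bs f(\x^{(k)})$ in \eqref{eq:extra} with $\m^{(k)}$.

\begin{algorithm}[ht]
\caption{Damped Exact Diffusion}\label{alg}
\begin{algorithmic}[1]
\State Input: $x^0\in\R^d$, stepsize $\alpha>0$, damping $\beta\in(0,1]$, momentum weight $\theta\in(0,1]$.
\State Set $x_i^{(0)}=x^0$, $y_i^{(0)}=0$ and $m_i^{(-1)}=0$ for all $i$.
\For{$k=0,1,2,\dots$, at each agent $i$}
\State $m_i^{(k)}=(1-\theta)m_i^{(k-1)}+\theta\nabla F_i(x_i^{(k)};\xi_i^{(k)})$
\State $z_i^{(k)}=x_i^{(k)}-\alpha(m_i^{(k)}+y_i^{(k)})$
\State $x_i^{(k+1)}=\sum_jw_{ij}^{(k)}z_j^{(k)}$ \Comment{the only communication}
\State $y_i^{(k+1)}=y_i^{(k)}+\frac\beta\alpha(z_i^{(k)}-x_i^{(k+1)})$
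\EndFor
\end{algorithmic}
\end{algorithm}

Write $\vv^{(k)}=\m^{(k)}+\y^{(k)}$. Both methods satisfy
\begin{equation}\label{eq:common}
\bar y^{(k)}=0,\qquad \bar x^{(k+1)}=\bar x^{(k)}-\alpha\bar m^{(k)},\qquad
\y^{(k+1)}=\y^{(k)}-\beta\vv^{(k)}-\tfrac\beta\alpha\big(\x^{(k+1)}-\x^{(k)}\big).
\end{equation}
The last identity does not contain the weight matrix. It takes the place of the eigendecomposition of $W$ used in analyses for static graphs.

\section{Algorithm analysis}\label{sec:analysis}

\subsection{Assumptions}

\begin{assumption}\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$ for some $\Delta>0$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The weight matrices are deterministic. Given the samples from rounds before $k$, the errors $s_i^{(k)}=\nabla F_i(x_i^{(k)};\xi_i^{(k)})-\nabla f_i(x_i^{(k)})$, $i=1,\dots,n$, are independent, with mean zero and second moment at most $\sigma^2$.
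\end{assumption}

We also write $\zeta^2=\frac1n\sum_i\nm{\nabla f_i(x^0)-\nabla f(x^0)}^2$ for the heterogeneity at the initial point.

\subsection{Convergence analysis for nonconvex problems}

The results of this subsection hold for Algorithm~\ref{alg} and for damped EXTRA. Fix $T\ge1$, put $\bar g^{(k)}=\frac1n\sum_i\nabla f_i(x_i^{(k)})$, and define
\[
G^2=\frac1T\sum_{k=0}^{T-1}\E\nm{\bar g^{(k)}}^2,\qquad
X^2=\frac1{nT}\sum_{k=0}^{T-1}\E\nm{\hat\x^{(k)}}^2,\qquad
\nu^2=\min\{6\tau,\,128\tau^3\theta^2\}.
\]

\begin{lemma}[Descent inequality]\label{lem:descent}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, if $\alpha\le1/(8L)$ and $\theta\ge4\alpha L$, then
\[
\frac34G^2\le\frac{2\Delta}{\alpha T}+\frac{2\alpha L\sigma^2}n+L^2X^2.
\]
\end{lemma}

\begin{lemma}[Consensus inequality]\label{lem:cons}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, if the sequence is $\tau$-mixing, $\beta=1/(8\tau)$ and $\alpha\le1/(32\tau L)$, then
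\[
L^2X^2\le\frac{G^2}{64}+\frac{2\tau\zeta^2}T+\frac{\alpha L\sigma^2}{16n}+64\alpha^2L^2\nu^2\sigma^2.
\]
\end{lemma}

\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold and let the sequence be $\tau$-mixing. If $\beta=1/(8\tau)$, $\alpha\le1/(32\tau L)$ and $4\alpha L\le\theta\le1$, then for all $T\ge1$,
\begin{equation}\label{eq:nc}
\frac1T\sum_{k=0}^{T-1}\E\Big[\nm{\nabla f(\bar x^{(k)})}^2+\frac{L^2}n\nm{\hat\x^{(k)}}^2\Big]
\le\frac{6\Delta}{\alpha T}+\frac{7\alpha L\sigma^2}n+\frac{12\tau\zeta^2}T+384\alpha^2L^2\nu^2\sigma^2.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:nc}
In Theorem~\ref{thm:nc}, take $\alpha=\min\{\frac1{32\tau L},(\frac{n\Delta}{L\sigma^2T})^{1/2},\alpha_0\}$. Then the left side of \eqref{eq:nc} is
\[
O\bigg(\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/2}+M+\frac{\tau(L\Delta+\zeta^2)}T\bigg),
\]
with a universal constant, in each of the following cases:
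\begin{enumerate}
\item[(a)] $\theta=1$, \ $\alpha_0=(\frac\Delta{\tau L^2\sigma^2T})^{1/3}$ \ and \ $M=(\tau^{1/2}\sigma L\Delta/T)^{2/3}$;
\item[(b)] $\theta=4\alpha L$, \ $\alpha_0=(\frac\Delta{\tau^3L^4\sigma^2T})^{1/5}$ \ and \ $M=(\tau^{3/4}\sigma^{1/2}L\Delta/T)^{4/5}$.
\end{enumerate}
\end{corollary}

\subsection{Linear convergence with network-independent parameters}

With strong convexity, an error in $\y$ can move an agent only a bounded distance, however long the agent waits to communicate. This suggests choosing $\beta$ in terms of the curvature instead of the network.

\begin{theorem}\label{thm:sc}
Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, let $\kappa=L/\mu$, and let $x^\star$ solve \eqref{eq:prob}. Run Algorithm~\ref{alg} with exact gradients and
\[
\theta=1,\qquad 0<\alpha\le1/L,\qquad\beta=\alpha\mu/2,
\]
on an arbitrary sequence of doubly stochastic matrices. If the first $k$ rounds contain $r\ge0$ disjoint mixing windows, of lengths $t_1,\dots,t_r$, then
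\[
\sum_{i=1}^n\nm{x_i^{(k)}-x^\star}^2\le R_0^2\prod_{l=1}^r\frac{K(t_l)}{1+K(t_l)},
\qquad K(t)=\kappa\Big(\frac4{\alpha Lt}+600\,\alpha Lt\Big),
\]
where $R_0^2=2n\nm{x^0-x^\star}^2+4\mu^{-2}\sum_i\nm{\nabla f_i(x^\star)}^2$.
\end{theorem}

The matrices may even be chosen by an adversary who sees the iterates. The iterates always stay bounded, and they converge whenever there are disjoint mixing windows with $\sum_l1/t_l=\infty$. Taking $\lfloor k/\tau\rfloor$ windows of length $\tau$ gives the following.

\begin{corollary}\label{cor:sc}
In Theorem~\ref{thm:sc}, let the sequence be $\tau$-mixing and let $\epsilon\le\frac12$. The squared error is at most $\epsilon R_0^2$ after
\[
O\Big(\kappa\Big(\frac1{\alpha L}+\alpha L\tau^2\Big)\log\frac1\epsilon\Big)
\]
rounds. This is $O(\kappa\tau^2\log\frac1\epsilon)$ for $\alpha=1/L$, and $O(\kappa\tau\log\frac1\epsilon)$ for $\alpha=1/(\tau L)$.
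\end{corollary}

\subsection{A matching lower bound}

We now ask whether another method of this kind, with momentum or more memory, can be faster and still converge on every network. It suffices to consider the scalar problems
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac12h_ix^2-b_ix,\qquad h_i\in\{\mu,L\},\quad b_i\in\R,
\end{equation}
with initial point $0$.

\begin{definition}\label{def:class}
A \emph{linear time-invariant one-vector method} acts on the problems \eqref{eq:quad} as follows. Agent $i$ holds a finite-dimensional state $p_i^{(k)}$, with $p_i^{(0)}=b_i\,p(h_i)$, and computes
\[
z_i^{(k)}=c(h_i)\tran p_i^{(k)},\qquad
p_i^{(k+1)}=A(h_i)p_i^{(k)}+a(h_i)\sum_jw_{ij}^{(k)}z_j^{(k)},\qquad
x_i^{(k)}=o(h_i)\tran p_i^{(k)}.
\]
The real coefficients $p,c,A,a,o$ may depend arbitrarily on $h_i$, $\mu$, $L$ and a target value of $\tau$, but not otherwise on $i$, $k$, $n$ or the network. The method is \emph{safe} if all $x_i^{(k)}$ converge to $x^\star$ for every $n$, every problem \eqref{eq:quad} and every static doubly stochastic $W$ with $\nm{W-J}<1$.
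\end{definition}

Since the state can store $b_i$, the definition covers every method built from gradient evaluations, fixed linear combinations and one exchanged vector per round. Examples are EXTRA, Exact Diffusion, NIDS, SVL and their variants with constant momentum. Safety is only required on static graphs, which makes the next theorem stronger.

\begin{theorem}\label{thm:lb}
Let $\lambda,\rho\in(0,1)$. Suppose a safe method as in Definition~\ref{def:class} satisfies $|x_i^{(k)}-x^\star|=O(\rho^k)$ for every $n$, every problem \eqref{eq:quad} and every static doubly stochastic $W$ with $\nm{W-J}\le\lambda$. The implied constant may depend on the instance. Then
\[
\frac1\rho-\rho\le\frac1\kappa\Big(\frac1\lambda-\lambda\Big).
\]
In particular, if the method has rate $\rho$ on every $\tau$-mixing sequence, then $\log(1/\rho)\le3/(4\kappa\tau)$.
\end{theorem}

By Theorem~\ref{thm:sc}, Algorithm~\ref{alg} with $\theta=1$, $\alpha=1/(\tau L)$ and $\beta=\alpha\mu/2$ is safe. It has $K(\tau)=604\kappa$, so it attains $\log(1/\rho)\ge1/(1210\kappa\tau)$ on every $\tau$-mixing sequence. Thus it is optimal among safe methods, up to a universal constant, for every $\kappa$ and $\tau$.

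\subsection{Discussion and comparison with other analyses}

The rate of GT-FT in \cite{nguyen} contains the terms $\tau(L\sigma/T)^{2/3}$ and $\tau^2L/T$, and it assumes a warm-up with exact averaging. Corollary~\ref{cor:nc}(a) reduces these powers of $\tau$ to $\frac13$ and $1$. It uses no warm-up, at the cost of the term $\tau\zeta^2/T$. For a static matrix with $\nm{W-J}=\lambda$, it gives the transient time $O(n^3/(1-\lambda)^2)$ known for Exact Diffusion with symmetric weights \cite{unified}, without needing symmetry.

For zero-respecting methods, Huang and Yuan \cite{huang} prove the lower bound
\[
\Omega\bigg(\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/2}+\frac{L\Delta}{(1-\lambda)T}\bigg)
\]
over sequences with $\nm{W^{(k)}-J}\le\lambda\le1-1/n$. For $\tau\le n$, the choice $\lambda=1-1/\tau$ shows that our first term and the term $\tau L\Delta/T$ have the order of this bound. The term $M$ is not optimal if inner loops are allowed \cite{huang}.

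In the strongly convex case, a method tailored to the network can beat $\kappa\tau$. On a known finite-time consensus sequence, one can spend a full pass on each step of Nesterov's method, which takes $O(\sqrt\kappa\,\tau\log(1/\epsilon))$ rounds; see also \cite{kovalev}. Theorem~\ref{thm:lb} shows that such acceleration requires giving up safety or leaving the class of Definition~\ref{def:class}. Its hard instances are static directed graphs. It is therefore a statement about $\tau$-mixing sequences as a class, and particular sequences may allow faster rates.

\section{Conclusions and future work}

EXTRA and Exact Diffusion can use finite-time consensus sequences, and all $\tau$-mixing sequences, once their dual update is damped. They keep their single communicated vector, and their nonconvex network term is linear in $\tau$. On strongly convex problems with exact gradients, Exact Diffusion also keeps its network-independent stepsize. When tuned, it has the best possible order among safe linear time-invariant one-vector methods.

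We do not know whether Theorem~\ref{thm:lb} extends to methods that send several vectors per round. It is also open whether a time-invariant method with no estimate of $\tau$ can improve on the factor $\tau^2$ in Corollary~\ref{cor:sc}.

\appendix

\section{Supplementary materials for Section~\ref{sec:alg}}\label{app:div}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
In the second coordinate, all agents perform the same gradient descent, with error factor $1-6\alpha$. This diverges if $\alpha>\frac13$.

In the first coordinate, $\x^{(k)}$ and $\alpha\y^{(k)}$ remain multiples of $\chi$. Write them as $U_k\chi$ and $(S_k+\alpha)\chi$, so that $U_0=0$ and $S_0=-\alpha$. Then $\z^{(k)}$ corresponds to $Z_k=(1-\alpha)U_k-S_k$. In the first $\tau-1$ rounds of a period, $U_{k+1}=Z_k$ and $S_{k+1}=S_k$. In the last round, $U_{k+1}=0$ and $S_{k+1}=S_k+\beta Z_k$. So whenever $\tau$ divides $k$,
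\[
U_{k+1}=-S_k,\qquad S_{k+\tau}=\Big(1-\beta\sum_{j=0}^{\tau-1}(1-\alpha)^j\Big)S_k.
\]
The iterates are unbounded if $\beta\sum_{j<\tau}(1-\alpha)^j>2$. For $\beta=1$ and $\alpha\le\frac13$, the sum is at least $1+\frac23+\frac49>2$. For $\beta>2/\tau$, the inequality holds for small $\alpha$.
\end{proof}

For \eqref{eq:extra}, observe $(U,S)$ just before the last round of each period. As $\alpha\to0$, the period map tends to
\[
\begin{pmatrix}-\beta(\tau-1)&-\tau\\\beta&1\end{pmatrix}.
\]
Its characteristic polynomial equals $2-\beta(\tau-2)$ at $-1$. For $\beta=\frac12$ and $\tau\ge7$ this is negative, so there is an eigenvalue below $-1$ for all small $\alpha$.

\section{Supplementary materials for Section~\ref{sec:analysis}}

For a sequence of stacked random vectors, let
\[
\nm{\bs a}_T^2=\frac1{nT}\sum_{k=0}^{T-1}\E\nm{\bs a^{(k)}}^2.
\]
We identify a sequence in $\R^d$ with the stacked sequence of its $n$ copies. Thus $X=\nm{\hat\x}_T$ and $G=\nm{\bar g}_T$. All second moments below are finite, by induction on $k$.

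Suppose $(\mathcal A\bs a)^{(k)}=\sum_{j=0}^kA_{kj}\bs a^{(j)}$ with deterministic matrices satisfying $\nm{A_{kj}}\le c_{k-j}$. Young's convolution inequality and the orthogonality of martingale differences give
\begin{equation}\label{eq:young}
\nm{\mathcal A\bs a}_T\le\nm c_1\nm{\bs a}_T,\qquad
\nm{\mathcal A\bs s}_T\le\nm c_2\,\sigma,\qquad
\nm{\mathcal A\bar s}_T\le\nm c_2\,\sigma/\sqrt n.
\end{equation}
A power series in $u$ acts on sequences by convolution, and its $\ell^1$ and $\ell^2$ norms are those of its coefficients. We use
\[
P(u)=\frac\theta{1-(1-\theta)u},\qquad
H(u)=\frac{1-u}{1-(1-\beta)u}=1-\sum_{l\ge1}\beta(1-\beta)^{l-1}u^l.
\]
Then $\m=P(\nabla\bs f(\x)+\bs s)$, and
\begin{equation}\label{eq:filters}
\nm P_1=1,\qquad\nm P_2\le\sqrt\theta,\qquad\nm H_1=2,\qquad\nm{HP}_2\le2\theta/\sqrt\beta.
\end{equation}
For the last bound, write $HP$ as $\theta$ times the product of two series. The series $(1-u)/(1-(1-\theta)u)$ has $\ell^1$ norm $2$, and $1/(1-(1-\beta)u)$ has $\ell^2$ norm at most $\beta^{-1/2}$.

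\subsection{Proof of Lemma~\ref{lem:descent}}

Let $w^{(k)}=\bar x^{(k)}-\frac{\alpha(1-\theta)}\theta\bar m^{(k-1)}$. By \eqref{eq:common}, $w^{(0)}=x^0$ and $w^{(k+1)}=w^{(k)}-\alpha(\bar g^{(k)}+\bar s^{(k)})$. Smoothness and the inequality $2\ip{a,b}\ge\nm b^2-\nm{a-b}^2$ give
\[
\E f(w^{(k+1)})\le\E f(w^{(k)})-\frac{\alpha(1-\alpha L)}2\E\nm{\bar g^{(k)}}^2
+\frac\alpha2\E\nm{\nabla f(w^{(k)})-\bar g^{(k)}}^2+\frac{\alpha^2L\sigma^2}{2n}.
\]
Moreover, $\nm{\nabla f(w^{(k)})-\bar g^{(k)}}^2\le L^2\nm{w^{(k)}-\bar x^{(k)}}^2+\frac{L^2}n\nm{\hat\x^{(k)}}^2$. Summing over $k$ yields
\[
(1-\alpha L)G^2\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}n+L^2\nm{w-\bar x}_T^2+L^2X^2.
\]
By \eqref{eq:young} and \eqref{eq:filters}, $\nm{\bar m}_T\le G+\sigma\sqrt{\theta/n}$. Since $\theta\ge4\alpha L$,
\[
L^2\nm{w-\bar x}_T^2\le\frac{2\alpha^2L^2}{\theta^2}\Big(G^2+\frac{\theta\sigma^2}n\Big)\le\frac{G^2}8+\frac{\alpha L\sigma^2}{2n}.
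\]
The lemma follows from $\alpha L\le\frac18$. \qed

\subsection{Proof of Lemma~\ref{lem:cons}}

Since $\hat\x^{(0)}=0$, unrolling the $\x$-update gives $\hat\x=-\alpha\cC\vv$. For $j<k$, the $(k,j)$ block of $\cC$ is $W^{(k-1)}\cdots W^{(j)}-J$ for Algorithm~\ref{alg}, and $W^{(k-1)}\cdots W^{(j+1)}-J$ for damped EXTRA. The other blocks are zero. In both cases $\cC$ annihilates sequences on which all agents agree. By \eqref{eq:decay}, its blocks are bounded by $c_0=0$ and $c_l=2^{-\lfloor(l-1)/\tau\rfloor}$ for $l\ge1$, where
\[
\nm c_1=2\tau,\qquad\nm c_2^2=4\tau/3.
\]

The last identity in \eqref{eq:common} gives
\[
\hat\vv^{(k)}-(1-\beta)\hat\vv^{(k-1)}=\hat\m^{(k)}-\hat\m^{(k-1)}-\tfrac\beta\alpha\big(\hat\x^{(k)}-\hat\x^{(k-1)}\big).
\]
This also holds at $k=0$ if the terms with index $-1$ are set to zero. Therefore $\hat\vv=H(\hat\m-\frac\beta\alpha\hat\x)$, and
\[
\hat\x=-\alpha\,\cC H\m+\beta\,\cC H\hat\x.
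\]
The last term has norm at most $4\tau\beta X=X/2$. Hence
\begin{equation}\label{eq:X}
X\le2\alpha\nm{\cC HP(\nabla\bs f(\x)+\bs s)}_T.
\end{equation}
Let $\bs a^{(k)}$ have blocks $\nabla f_i(\bar x^{(k)})$. We bound the contributions of $\nabla\bs f(\x)-\bs a$, of $\bs s$ and of $\bs a$ separately.

First, smoothness gives $\nm{\cC HP(\nabla\bs f(\x)-\bs a)}_T\le4\tau LX$.

Second, the blocks of $\cC HP$ are bounded by the convolution of $c$ with the absolute coefficients of $HP$. This convolution has $\ell^2$ norm at most $\min\{\nm c_2\nm{HP}_1,\nm c_1\nm{HP}_2\}\le\nu$. So $\nm{\cC HP\bs s}_T\le\nu\sigma$.

Third, put $\pi_l=\beta(1-\beta)^{l-1}$ for $l\ge1$. This is a probability distribution with mean $8\tau$, and
\[
(H\bs a)^{(k)}=(1-\beta)^k\bs a^{(0)}+\sum_{l\ge1}\pi_l\big(\bs a^{(k)}-\bs a^{(\max\{k-l,0\})}\big).
\]
The sequence $\bar x^{(k)}-\bar x^{(\max\{k-l,0\})}$ equals $-\alpha(u+\dots+u^l)P(\bar g+\bar s)$. By \eqref{eq:young}, its norm is at most $\alpha(lG+\sigma\sqrt{l/n})$. Using $\nm{\hat{\bs a}^{(0)}}^2=n\zeta^2$, smoothness and Jensen's inequality, we get
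\[
\nm{H\hat{\bs a}}_T\le Q:=\zeta\sqrt{8\tau/T}+\alpha L\big(8\tau G+\sigma\sqrt{8\tau/n}\big).
\]
Thus $\nm{\cC HP\bs a}_T=\nm{\cC PH\hat{\bs a}}_T\le2\tau Q$.

Insert the three bounds in \eqref{eq:X}. Since $8\tau\alpha L\le\frac14$, we obtain $X\le4\alpha(2\tau Q+\nu\sigma)$, and so
\[
L^2X^2\le64\alpha^2L^2\Big(\frac{32\tau^3\zeta^2}T+256\tau^4\alpha^2L^2G^2+\frac{32\tau^3\alpha^2L^2\sigma^2}n+\nu^2\sigma^2\Big).
\]
The lemma follows from $\tau\alpha L\le\frac1{32}$. \qed

\subsection{Proofs of Theorem~\ref{thm:nc} and Corollary~\ref{cor:nc}}

Write the two lemmas as $\frac34G^2\le A_1+L^2X^2$ and $L^2X^2\le\frac1{64}G^2+A_2$. Then $G^2\le\frac{64}{47}(A_1+A_2)$. Since $\nm{\nabla f(\bar x^{(k)})}^2\le2\nm{\bar g^{(k)}}^2+\frac{2L^2}n\nm{\hat\x^{(k)}}^2$, the left side of \eqref{eq:nc} is at most
\[
2G^2+3L^2X^2\le\tfrac{131}{47}(A_1+A_2)+3A_2\le3A_1+6A_2.
\]
This proves the theorem.

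For the corollary, $1/\alpha$ is at most the sum of the reciprocals of the three candidate stepsizes, and $\Delta/(\alpha_0T)=M$. This bounds the first term of \eqref{eq:nc}. The second term is bounded using the second candidate. The last term is $O(\alpha^2L^2\tau\sigma^2)$ in case~(a) and $O(\alpha^4L^4\tau^3\sigma^2)$ in case~(b). In both cases it is $O(M)$, because $\alpha\le\alpha_0$. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

Let $\eta=\beta/\alpha=\mu/2$, let $\x^\star$ stack $n$ copies of $x^\star$, and let $\bs g^\star=\nabla\bs f(\x^\star)$. Note that $J\bs g^\star=0$. Define
\[
\psi(\e)=\sum_i\big(f_i(x^\star+e_i)-f_i(x^\star)\big)-\ip{\bs g^\star,\e}-\frac\eta2\nm\e^2.
\]
This function is $\eta$-strongly convex and $(L-\eta)$-smooth, with minimum $\psi(0)=0$. Its convex conjugate $\psi^*$ is therefore $\frac1{L-\eta}$-strongly convex, and
\begin{equation}\label{eq:conj}
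\frac{\nm\q^2}{2L}\le\psi^*(\q)\le\frac{\nm\q^2}{2\eta}.
\end{equation}
Put $\e^{(k)}=\x^{(k)}-\x^\star$ and $\q^{(k)}=-\y^{(k)}-\bs g^\star-\eta\e^{(k)}$. We omit the index $k$ and mark the next iterate by a plus sign. By \eqref{eq:ed} and \eqref{eq:common},
\begin{equation}\label{eq:dual}
\vv=\nabla\psi(\e)-\q,\qquad\q^+=\q+\beta\vv,\qquad\e^+=W(\e-\alpha\vv),\qquad J\q=-\eta J\e.
\end{equation}
We use the energy $\mathcal E$, the Fenchel gap $B$ and the loss $D$ due to mixing:
\[
\mathcal E=\psi^*(\q)+\frac\eta2\nm\e^2,\qquad
B=\psi(\e)+\psi^*(\q)-\ip{\q,\e},\qquad
D=\nm{\hat\x-\alpha\hat\vv}^2-\nm{\hat\x^+}^2\ge0.
\]
The gap $B$ is the Bregman divergence of $\psi^*$ between $\q$ and $\nabla\psi(\e)$. Hence $B\ge\nm\vv^2/(2L)$.

\paragraph{Step 1: the energy decreases in every round.}
Since $\q^+=(1-\beta)\q+\beta\nabla\psi(\e)$, strong convexity gives
\[
\psi^*(\q^+)-\psi^*(\q)\le\beta\big(\psi^*(\nabla\psi(\e))-\psi^*(\q)\big)-\frac{\beta(1-\beta)}{2(L-\eta)}\nm\vv^2.
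\]
By Fenchel's identity, $\psi^*(\nabla\psi(\e))-\psi^*(\q)=\ip{\vv,\e}-B$. Because $W$ preserves the average,
\[
\frac\eta2\nm{\e^+}^2-\frac\eta2\nm\e^2=-\beta\ip{\vv,\e}+\frac{\alpha\beta}2\nm\vv^2-\frac\eta2D.
\]
The condition $\alpha L\le1$ is equivalent to $\alpha\le(1-\beta)/(L-\eta)$. Adding the two displays gives
\begin{equation}\label{eq:energy}
\mathcal E^+\le\mathcal E-\frac{\alpha\mu}2B-\frac\mu4D.
\end{equation}

\paragraph{Step 2: the gap and the consensus error control the energy.}
Using $\psi\ge0$, \eqref{eq:dual} and \eqref{eq:conj},
\[
\psi^*(\q)\le B+\ip{\q,\e}=B+\ip{\q,\hat\x}-\eta\nm{J\e}^2
\le B+\tfrac12\psi^*(\q)+L\nm{\hat\x}^2-\eta\nm{J\e}^2.
\]
Since $\nm\e^2=\nm{J\e}^2+\nm{\hat\x}^2$, it follows that
\begin{equation}\label{eq:control}
\mathcal E\le2B+3L\nm{\hat\x}^2.
\end{equation}

\paragraph{Step 3: the consensus error in a mixing window.}
Let rounds $k,\dots,k+t-1$ form a mixing window. Let $\mathcal B$, $\mathcal D$ and $S$ be the sums of $B^{(j)}$, $D^{(j)}$ and $\alpha\nm{\vv^{(j)}}$ over these rounds, and let $U=\nm{\hat\x^{(k)}}$. Unrolling the recursion gives
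\[
\nm{\hat\x^{(j)}}\le U+S\quad(k\le j<k+t),\qquad\nm{\hat\x^{(k+t)}}\le\tfrac12U+S.
\]
On the other hand, $\nm{\hat\x^{(j+1)}}^2\ge\nm{\hat\x^{(j)}}^2-2\alpha\nm{\vv^{(j)}}(U+S)-D^{(j)}$. Summing over the window,
\[
(\tfrac12U+S)^2\ge U^2-2S(U+S)-\mathcal D.
\]
With $3SU\le\frac14U^2+9S^2$, this gives $U^2\le2\mathcal D+24S^2$. By Cauchy--Schwarz, $S^2\le2\alpha^2Lt\,\mathcal B$. So throughout the window,
\[
\nm{\hat\x^{(j)}}^2\le4\mathcal D+50S^2\le4\mathcal D+100\alpha^2Lt\,\mathcal B.
\]

\paragraph{Step 4: contraction.}
Average \eqref{eq:control} over the window and use that $\mathcal E$ is nonincreasing:
\[
\mathcal E^{(k+t)}\le\Big(\frac2t+300\alpha^2L^2t\Big)\mathcal B+12L\mathcal D
=K(t)\frac{\alpha\mu}2\mathcal B+48\kappa\,\frac\mu4\mathcal D.
\]
Since $K(t)\ge2\sqrt{2400}\,\kappa>48\kappa$, inequality \eqref{eq:energy} gives $\mathcal E^{(k+t)}\le K(t)(\mathcal E^{(k)}-\mathcal E^{(k+t)})$. Thus each mixing window multiplies the energy by at most $K(t)/(1+K(t))$, and the other rounds do not increase it.

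Finally, $\nm{\e^{(k)}}^2\le\frac2\eta\mathcal E^{(k)}$. The vectors $\e^{(0)}$ and $\bs g^\star$ are orthogonal, so \eqref{eq:conj} gives $\frac2\eta\mathcal E^{(0)}\le2\nm{\e^{(0)}}^2+\eta^{-2}\nm{\bs g^\star}^2=R_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

Each agent acts as a filter from the value it receives to the value it sends. We show that exactness forces the delay of this filter to be proportional to the agent's curvature, while safety forces the delay to be at least one. An agent with curvature $L$ then has delay at least $\kappa$, and this limits the rate.

Let $r_i^{(k)}=\sum_jw_{ij}z_j^{(k)}$, and use generating functions such as $z_i(u)=\sum_kz_i^{(k)}u^k$. By Definition~\ref{def:class}, there are real rational functions $\Gamma_h,\gamma_h,\Theta_h,\vartheta_h$ such that
\[
z_i(u)=\Gamma_{h_i}(u)r_i(u)+\gamma_{h_i}(u)b_i,\qquad
x_i(u)=\Theta_{h_i}(u)r_i(u)+\vartheta_{h_i}(u)b_i.
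\]
Here $\Gamma_h(u)=u\,c(h)\tran(I-uA(h))^{-1}a(h)$, so $\Gamma_h(0)=0$. Put $N_h(u)=(1-u)\Theta_h(u)\gamma_h(u)$.

In all instances below, agents $1$ and $2$ have the same curvature $h$, $b_2=1$, and all other $b_i$ vanish. Then $x^\star=1/\sum_ih_i$, and
\begin{equation}\label{eq:transfer}
(1-u)x_1(u)=N_h(u)\,\Big[W\big(I-\operatorname{diag}(\Gamma_{h_i}(u))\,W\big)^{-1}\Big]_{12}.
\end{equation}
The left side equals $x^\star+(1-u)\sum_k(x_1^{(k)}-x^\star)u^k$. If $x_1^{(k)}\to x^\star$, it has no pole in $|u|<1$ and tends to $x^\star$ as $u\uparrow1$. If the error is $O(\rho^k)$, it has no pole in $|u|<1/\rho$.

\paragraph{Step 1: exactness on the complete graph.}
For $W=J$, the right side of \eqref{eq:transfer} is $N_h/\sum_i(1-\Gamma_{h_i})$. The curvature lists $(\mu,\mu)$ and $(L,L)$ show that $N_\mu$ and $N_L$ are not identically zero. The lists $(L,L)$ and $(L,L,\mu)$ give
\begin{equation}\label{eq:ratio}
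\frac{1-\Gamma_L(u)}{N_L(u)}\to L,\qquad\frac{1-\Gamma_\mu(u)}{N_L(u)}\to\mu\qquad\text{as }u\uparrow1.
\end{equation}

\paragraph{Step 2: bounds on discs.}
Let all agents have curvature $h$, and take $W=t\Pi+(1-t)J$, where $0<t<1$ and $(\Pi z)_i=z_{i+1}$ cyclically. This matrix is doubly stochastic, and $\nm{W-J}=t$. With $\omega=e^{2\pi\mathrm i/n}$, it has the distinct eigenvalues $w_0=1$ and $w_l=t\omega^l$ for $1\le l<n$. Then \eqref{eq:transfer} becomes
\begin{equation}\label{eq:circ}
(1-u)x_1(u)=\frac{N_h(u)}n\sum_{l=0}^{n-1}\frac{\omega^{-l}w_l}{1-w_l\Gamma_h(u)}.
\end{equation}
Suppose this has no pole in $|u|<R$ for every $n\ge2$ and every $t<t_0$. We claim that $|\Gamma_h|\le1/t_0$ on that disc. Otherwise the set
\[
\mathcal U=\{u:\ |u|<R,\ 0<|N_h(u)|<\infty,\ 1/t_0<|\Gamma_h(u)|<\infty\}
\]
is open and nonempty. The function $\Gamma_h$ is not constant, since it vanishes at $0$ but not on $\mathcal U$. By the open mapping theorem, $1/\Gamma_h$ maps $\mathcal U$ onto an open subset of $\{0<|w|<t_0\}$. That subset contains a point $t\omega^l$ for some $n$, some $1\le l<n$ and some $t<t_0$. At a preimage of this point, exactly one term of \eqref{eq:circ} is singular. This is a pole, which proves the claim.

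Safety lets us apply the claim with $(R,t_0)=(1,1)$. The rate assumption lets us apply it with $(R,t_0)=(1/\rho,\lambda)$. Therefore
\begin{equation}\label{eq:disc}
|\Gamma_\mu|\le1\ \text{ and }\ |\Gamma_L|\le1\ \text{ on }|u|<1,\qquad
|\Gamma_L|\le1/\lambda\ \text{ on }|u|<1/\rho.
\end{equation}
In particular, $\Gamma_L$ is analytic at $u=1$.

\paragraph{Step 3: $\Gamma_L(1)=1$ and $\Gamma_L'(1)\ge\kappa$.}
For $n=2$, $h=L$ and $t=\frac12$, the right side of \eqref{eq:circ} is
\[
\frac{N_L}{2(1-\Gamma_L)}+\frac{N_L}{2(2+\Gamma_L)}.
\]
The sum tends to $x^\star=1/(2L)$ as $u\uparrow1$, and by \eqref{eq:ratio} so does the first term. Since $|\Gamma_L|\le1$, it follows that $N_L\to0$. Then \eqref{eq:ratio} gives $\Gamma_L(1)=1$.

By \eqref{eq:disc} and the Schwarz lemma, $|\Gamma_\mu(u)|\le|u|$ in the unit disc. So $1-\Gamma_\mu(u)\ge1-u$ for $0<u<1$, and \eqref{eq:ratio} yields
\[
\Gamma_L'(1)=\lim_{u\uparrow1}\frac{1-\Gamma_L(u)}{1-\Gamma_\mu(u)}\cdot\frac{1-\Gamma_\mu(u)}{1-u}\ge\kappa.
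\]

\paragraph{Step 4: conclusion.}
The function $\varphi(v)=\lambda\Gamma_L(v/\rho)$ maps the unit disc into itself. It satisfies $\varphi(\rho)=\lambda$ and $\varphi'(\rho)\ge\lambda\kappa/\rho$. The Schwarz--Pick inequality $|\varphi'(v)|\le(1-|\varphi(v)|^2)/(1-|v|^2)$ gives
\[
\frac{\lambda\kappa}\rho\le\frac{1-\lambda^2}{1-\rho^2},
\]
which is the first assertion. For the second, take $\lambda=2^{-1/\tau}$. Every static doubly stochastic matrix with $\nm{W-J}\le\lambda$ is then $\tau$-mixing, and
\[
\log\frac1\rho\le\sinh\Big(\log\frac1\rho\Big)\le\frac1\kappa\sinh\Big(\frac{\log2}\tau\Big)\le\frac{\sinh(\log2)}{\kappa\tau}=\frac3{4\kappa\tau}.
\]
This completes the proof. \qed

\end{document}
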